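# A Finite-Sample Proof of the Error Exponent for the Detection of 2D Hidden Gauss-Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error exponent of Sung, Poor and Yu for Neyman-Pearson detection of a two-dimensional conditional autoregressive field in white noise is given a short, self-contained proof. No circulant approximation, Szegő-type limit theorem, almost-sure limit or estimate of the decay of correlations is used. Instead, one scalar inequality is averaged against the power spectra of the eigenvectors of the signal covariance matrix. Because the field is Markov, the resulting error is a finite sum over the edges that leave the sensor array. The theorem is thus obtained as an explicit inequality, valid for every finite array, whose remainder does not depend on the noise level. For a square array of $n$ sensors, the remainder in the logarithm of the miss probability is $O(\sqrt n)$.

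***Index Terms:*** Neyman-Pearson detection, error exponent, conditional autoregression, edge effect

## 1. Introduction

Suppose that $n$ sensors occupy a finite set $\mathcal I\subset\mathbb Z^2$ and must decide whether a correlated random field is present. How fast does the miss probability fall as sensors are added? How large must the array be before this rate is a reliable guide? With $Y_x$ denoting the measurement at site $x$, the hypotheses are

$$
\mathcal H_0:\ Y_x=W_x,\ \ x\in\mathcal I
\qquad\text{vs.}\qquad
\mathcal H_1:\ Y_x=X_x+W_x,\ \ x\in\mathcal I. \tag{1}
$$

The noise variables $W_x$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma^2>0$. The signal $\{X_x\}$ is a stationary Gauss-Markov random field, independent of the noise.

Sung, Poor and Yu [1, Theorem 1] answered the first question with an integral over the signal spectrum. The difficulty in proving their formula is that Fourier modes do not diagonalize the covariance matrix of a finite array. The usual remedy is to approximate this matrix and pass to a limit. In this paper we keep the matrix as it is, and we answer both questions with one computation.

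### 1.1 Summary of Results

Let $P_M$ be the miss probability of the Neyman-Pearson detector, that is, the least miss probability among tests with false-alarm probability at most $\alpha$. Let $\mathcal K$ be the spectral integral of [1], and put $\epsilon=\min(\alpha,1-\alpha)$. For every finite array we prove

$$
\bigl|-\log P_M-n\mathcal K\bigr|\le \frac B2+\sqrt{\frac n\epsilon}+\log\frac2\epsilon .
$$

The sum $B$ has one term for each edge of the Markov graph that joins $\mathcal I$ to its complement. Dividing by $n$ gives the theorem of [1] for every conditional autoregression (CAR) and every $\alpha\in(0,1)$. The tools are the diagonalization of one symmetric matrix, Chebyshev's inequality and the mean value theorem.

We then evaluate $B$ in closed form for the symmetric first order model. Finally, we show that the same computation, supplemented by Fejér's theorem, covers every stationary Gaussian signal that has a spectral density.

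### 1.2 Related Work

The one-dimensional exponent was studied by Sung, Tong and Poor [2]. The proof of the two-dimensional formula in [1] rests on four ingredients: a theorem identifying the exponent with the almost-sure limit of the normalized log-likelihood ratio [3], a block circulant approximation, the two-dimensional Grenander-Szegő theorem, and the almost-sure convergence of quadratic forms. The journal version [4] carries out this program under a weighted summability condition on the covariances. None of these ingredients is used below.

Steps 1 and 2 of our proof are the standard argument for Stein's lemma [5, Section 11.8], written out for completeness. Versions for correlated Gaussian data appear in Burnashev [6] and in Fahs, Abou Faycal and Issa [7]. These steps reduce the problem to the evaluation of a sum over eigenvalues, which is normally left to a Szegő theorem. See [8] for such theorems in several dimensions, and [9] for a recent elementary treatment of Toeplitz determinants in one dimension.

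The closest earlier work is that of Berezin [10] and of Laptev and Safarov [11]; see also [12, Section 2]. The idea of treating each eigenvalue as a weighted average of the spectrum is Berezin's. Laptev and Safarov obtain two-sided bounds from it by comparing a given function with $t^2$. Their inequality, together with Steps 1 and 2, is the shortest route to the theorem that we can assemble from the literature. It leaves an infinite sum of squared covariances between $\mathcal I$ and its complement, which must then be controlled by Parseval's identity and a tail estimate.

Our Step 3 is a variant of their argument in which the comparison function is $1/t$. This choice suits the model because the reciprocal of a CAR spectrum is a trigonometric polynomial. The infinite sum and its estimation disappear, and no operator on the infinite lattice is needed. The remaining quantity $B$ is familiar in spatial statistics as the edge bias of Whittle's quadratic form [13], [14]. Our contribution is the observation that this one quantity bounds the error of the spectral formula at every noise level.

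## 2. Data Model

Let $\iota=\sqrt{-1}$. For a function $F$ of $\omega=(\omega_1,\omega_2)$, write

$$
\langle F\rangle=\frac1{4\pi^2}\int_{-\pi}^{\pi}\int_{-\pi}^{\pi}F(\omega)\,d\omega_1d\omega_2 .
$$

**Definition 1 (Spectrum).** A real zero-mean stationary field has spectral density $f$ if, with $g=4\pi^2f$, its covariances are

$$
\gamma_h=\mathbb E\{X_xX_{x+h}\}=\langle g\,e^{\iota h\cdot\omega}\rangle,\qquad h\in\mathbb Z^2 .
$$

**Definition 2 (CAR signal [1], [15]).** Let $\{\theta_h\}_{h\in\mathbb Z^2}$ be real numbers, finitely many of them nonzero, with $\theta_h=\theta_{-h}$, $\theta_0>0$ and

$$
q(\omega)=\sum_h\theta_he^{-\iota h\cdot\omega}>0\quad\text{for all }\omega .
$$

The CAR signal is the zero-mean stationary Gaussian field with $g=1/q$. Given all the other sites, $X_x$ has mean $-\theta_0^{-1}\sum_{h\ne0}\theta_hX_{x+h}$ and precision $\theta_0$.

This is the model of [1]. Nothing is lost by excluding zeros of $q$: a nonnegative trigonometric polynomial vanishes to at least second order at a zero, so in two dimensions $1/q$ would not be integrable. From the two definitions,

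$$
\langle q\,e^{\iota h\cdot\omega}\rangle=\theta_h,
\qquad
\sum_h\theta_h\gamma_h=\langle gq\rangle=1. \tag{2}
$$

**Definition 3 (Boundary term).** Let $b_h$ be the number of sites $x\in\mathcal I$ with $x-h\notin\mathcal I$. The boundary term of $\mathcal I$ is the finite sum

$$
B=-\sum_h b_h\,\theta_h\gamma_h .
$$

A sequence of arrays is *regular* if $n\to\infty$ and $b_h/n\to0$ for each fixed $h$.

For an $N_1\times N_2$ rectangle, $b_h\le|h_1|N_2+|h_2|N_1$. Rectangles whose sides both tend to infinity are therefore regular. For the square arrays of [1], $B=O(\sqrt n)$.

## 3. Detection Performance: Error Exponent

For $t\ge0$ define

$$
\phi(t)=D\bigl(\mathcal N(0,\sigma^2)\,\|\,\mathcal N(0,\sigma^2+t)\bigr)
=\frac12\log\frac{\sigma^2+t}{\sigma^2}+\frac12\,\frac{\sigma^2}{\sigma^2+t}-\frac12 ,
$$

where $D(\cdot\|\cdot)$ is the Kullback-Leibler divergence. The spectral integral of [1] is

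$$
\mathcal K=\langle\phi(g)\rangle
=\frac1{4\pi^2}\int_{-\pi}^{\pi}\int_{-\pi}^{\pi}
\left(\frac12\log\frac{\sigma^2+4\pi^2f}{\sigma^2}
+\frac12\,\frac{\sigma^2}{\sigma^2+4\pi^2f}-\frac12\right)d\omega_1d\omega_2 . \tag{3}
$$

Since the divergence depends only on the ratio of the variances, the integrand also equals $D(\mathcal N(0,S_0^y)\|\mathcal N(0,S_1^y))$, where $S_0^y=\sigma^2/4\pi^2$ and $S_1^y=S_0^y+f$.

**Theorem 1 (Error Exponent).** *Let the signal in (1) be a CAR signal, let $\alpha\in(0,1)$, and put $\epsilon=\min(\alpha,1-\alpha)$. For every array of $n\ge1$ sensors,*

$$
\bigl|-\log P_M-n\mathcal K\bigr|\le \frac B2+\sqrt{\frac n\epsilon}+\log\frac2\epsilon . \tag{4}
$$

*In particular, $-\frac1n\log P_M\to\mathcal K$ along every regular sequence of arrays, whatever the level $\alpha$.*

*Proof:* Let $u_1,\dots,u_n$ be real orthonormal eigenvectors of the signal covariance matrix $\Gamma=[\gamma_{x-y}]_{x,y\in\mathcal I}$, with eigenvalues $\mu_1,\dots,\mu_n\ge0$. We compare both $-\log P_M$ and $n\mathcal K$ with

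$$
D_n=\sum_{k=1}^n\phi(\mu_k).
$$

*Step 1: the likelihood ratio.* The variables $Z_k=u_k^TY/\sigma$ are independent and centered Gaussian under each hypothesis. Their variances are $1$ under $\mathcal H_0$ and $1+\mu_k/\sigma^2$ under $\mathcal H_1$. Hence the logarithm of the ratio of the two densities is

$$
L=\log\frac{p_0(Y)}{p_1(Y)}=D_n-\frac12\sum_k\frac{\mu_k}{\sigma^2+\mu_k}\,(Z_k^2-1).
$$

Under $\mathcal H_0$ each $Z_k^2$ has mean $1$ and variance $2$, so $L$ has mean $D_n$ and variance at most $n/2$.

*Step 2: the miss probability.* Let $\tau=\sqrt{n/\epsilon}$ and $G=\{|L-D_n|\le\tau\}$. By Chebyshev's inequality, $\mathbb P_0(G^c)\le\epsilon/2$. A test that decides $\mathcal H_0$ with probability $\psi(Y)\in[0,1]$ has miss probability $\mathbb E_0\{\psi e^{-L}\}$.

The test $\psi=\mathbf 1_G$ meets the level constraint, so $P_M\le e^{-D_n+\tau}$. Conversely, every test that meets the constraint has $\mathbb E_0\{\psi\mathbf 1_G\}\ge1-\alpha-\epsilon/2\ge\epsilon/2$, so $P_M\ge(\epsilon/2)e^{-D_n-\tau}$. Thus

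$$
\bigl|-\log P_M-D_n\bigr|\le\sqrt{\frac n\epsilon}+\log\frac2\epsilon . \tag{5}
$$

*Step 3: the spectral integral.* For $t>0$,

$$
|\phi''(t)|=\frac{|\sigma^2-t|}{2(\sigma^2+t)^3}\le\frac1{2(\sigma^2+t)^2}\le\frac1{2t^2}. \tag{6}
$$

So $\phi'$ varies by at most $\frac12|1/a-1/b|$ between any two points $a,b>0$, and the mean value theorem gives

$$
\bigl|\phi(b)-\phi(a)-\phi'(a)(b-a)\bigr|
\le\frac12\Bigl|\frac1a-\frac1b\Bigr|\,|b-a|
=\frac12\Bigl(\frac ba+\frac ab-2\Bigr). \tag{7}
$$

We average this inequality against the power spectrum of the $k$th eigenvector,

$$
w_k(\omega)=\Bigl|\sum_{x\in\mathcal I}u_k(x)e^{\iota x\cdot\omega}\Bigr|^2
=\sum_{x,y\in\mathcal I}u_k(x)u_k(y)\,e^{\iota(x-y)\cdot\omega}.
$$

The relations $u_k^Tu_k=1$ and $u_k^T\Gamma u_k=\mu_k$ read

$$
\langle w_k\rangle=1,\qquad\langle g\,w_k\rangle=\mu_k . \tag{8}
$$

In particular $\mu_k>0$, because $g>0$. Exactly $n-b_h$ pairs $(x,y)\in\mathcal I^2$ have $x-y=h$, so the relations $\sum_ku_ku_k^T=\mathrm{Id}$ and $\sum_k\mu_ku_ku_k^T=\Gamma$ give

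$$
\sum_kw_k=n,\qquad\sum_k\mu_kw_k=\sum_h(n-b_h)\gamma_h\,e^{\iota h\cdot\omega}. \tag{9}
$$

In (7) take $a=\mu_k$ and $b=g(\omega)=1/q(\omega)$, multiply by $w_k\ge0$, and average over $\omega$. By (8), the term containing $\phi'$ averages to $0$ and the term $b/a$ averages to $1$. Hence

$$
\bigl|\langle\phi(g)w_k\rangle-\phi(\mu_k)\bigr|\le\frac12\bigl(\langle q\,\mu_kw_k\rangle-1\bigr).
$$

Summing over $k$, and using (9) and then (2), we obtain

$$
|n\mathcal K-D_n|\le\frac12\Bigl(\sum_h(n-b_h)\theta_h\gamma_h-n\Bigr)=\frac B2 . \tag{10}
$$

Inequalities (5) and (10) give (4). Since $B$ is a fixed finite linear combination of the $b_h$, we have $B/n\to0$ along every regular sequence. $\blacksquare$

The authors of [1] interpret (3) by dividing the frequency plane into bins and applying Stein's lemma in each. The functions $w_k/n$ give an exact version of this picture. They are $n$ overlapping bins of equal mass that add up to one. Each belongs to one independent observation $Z_k$, and the signal power $\mu_k$ is exactly the average of $g$ over that bin. The only error comes from the variation of $g$ within the bins, and (10) shows that its total is at most $B/2$.

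### 3.1 Symmetric First Order Autoregression

In the main example of [1], $\theta_0=\kappa$, $\theta_h=-\kappa\zeta$ at the four nearest neighbors of the origin, and all other coefficients vanish. For $0\le\zeta<1/4$ the signal power is known to be $\gamma_0=2K(4\zeta)/(\pi\kappa)$, where $K$ is the complete elliptic integral of the first kind as a function of the modulus [16].

**Corollary 1.** *For this model on an $N\times N$ array, and for every $\sigma^2>0$,*

$$
\Bigl|-\frac1{N^2}\log P_M-\mathcal K\Bigr|
\le\frac1N\Bigl(\frac{K(4\zeta)}\pi-\frac12+\frac1{\sqrt\epsilon}\Bigr)+\frac1{N^2}\log\frac2\epsilon .
$$

*Proof:* We have $b_0=0$, and $b_h=N$ at each of the four neighbors. By (2), $B=-N\sum_{h\ne0}\theta_h\gamma_h=N(\kappa\gamma_0-1)$. Substitute this in (4). $\blacksquare$

The endpoint $\zeta=1/4$ is understood in [1] as the perfectly correlated signal $X_x\equiv X_0$. Steps 1 and 2 hold for any covariance matrix, so they cover this case too. Here $\Gamma$ has the single nonzero eigenvalue $n\gamma_0$. Hence $D_n=\phi(n\gamma_0)=O(\log n)$, and (5) shows that the exponent is zero.

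### 3.2 Convergence of the Log-Likelihood Ratio

The almost-sure limit from which the proof in [1] starts is a by-product of ours.

**Corollary 2.** *For a CAR signal and $N\times N$ arrays, $L/n\to\mathcal K$ almost surely under $\mathcal H_0$ as $N\to\infty$.*

*Proof:* By Step 1 and (10),

$$
\mathbb E_0\{(L/n-\mathcal K)^2\}\le\frac1{2n}+\frac{B^2}{4n^2}=O(N^{-2}).
$$

This is summable over $N$, so $\sum_N(L/n-\mathcal K)^2$ is finite almost surely. $\blacksquare$

## 4. General Spectra: Signals Without the Markov Property

The Markov structure served only to turn the error in Step 3 into a finite sum. Without it, one classical fact is needed in addition: the Fejér means of an integrable function on the torus converge to that function in $L^1$ [17, Chapter I].

**Theorem 2 (General spectrum).** *Let the signal in (1) be a zero-mean stationary Gaussian field with any integrable spectral density $f\ge0$. For $N\times N$ arrays and every $\alpha\in(0,1)$, the error exponent exists and is given by (3).*

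*Proof:* Inequality (5) and identities (8) and (9) are unchanged. By the middle bound in (6), inequality (7) holds for all $a,b\ge0$ once $a$ and $b$ on its right side are replaced by $\sigma^2+a$ and $\sigma^2+b$. By (9), the function

$$
g_N=\frac1n\sum_k\mu_kw_k
=\sum_{|h_1|,|h_2|<N}\Bigl(1-\frac{|h_1|}N\Bigr)\Bigl(1-\frac{|h_2|}N\Bigr)\gamma_h\,e^{\iota h\cdot\omega}
$$

is the Fejér mean of $g$. Averaging and summing as in Step 3 gives

$$
\Bigl|\mathcal K-\frac{D_n}n\Bigr|
\le\frac12\Bigl\langle\frac{\sigma^2+g_N}{\sigma^2+g}-1\Bigr\rangle
\le\frac{\langle|g_N-g|\rangle}{2\sigma^2}\longrightarrow0 .
$$

Together with (5), this proves the claim. $\blacksquare$

## 5. Conclusions

We have proved the error exponent formula of Sung, Poor and Yu by a computation on a single finite array. The eigenvectors of the signal covariance matrix make the observations independent, and their power spectra connect the eigenvalues with the signal spectrum. For a CAR signal, the discrepancy is at most $B/2$, a finite sum over boundary edges that does not involve the noise variance. The same computation gives a convergence rate, recovers the almost-sure limit of the log-likelihood ratio, and extends to all integrable spectra.

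## References

[1] Y. Sung, H. V. Poor and H. Yu, "Large deviations analysis for the detection of 2D hidden Gauss-Markov random fields using sensor networks," in *Proc. IEEE ICASSP*, 2008; arXiv:0801.3073.

[2] Y. Sung, L. Tong and H. V. Poor, "Neyman-Pearson detection of Gauss-Markov signals in noise: Closed-form error exponent and properties," *IEEE Trans. Inform. Theory*, vol. 52, 2006; arXiv:cs/0506028.

[3] I. Vajda, *Theory of Statistical Inference and Information*, Kluwer, 1989.

[4] Y. Sung, H. V. Poor and H. Yu, "How much information can one get from a wireless ad hoc sensor network over a correlated random field?," *IEEE Trans. Inform. Theory*, vol. 55, 2009; arXiv:0903.1496.

[5] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[6] M. V. Burnashev, "On minimax detection of Gaussian stochastic sequences and Gaussian stationary signals," *Problems of Information Transmission*, 2021; arXiv:2104.06355.

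[7] J. Fahs, I. Abou Faycal and I. Issa, "The generalized Chernoff-Stein lemma, applications and examples," arXiv:2501.12066, 2025.

[8] K. Guo, D. Li and Q. Zhou, "The first Szegő limit theorem on multi-dimensional torus," *Adv. Math.*, vol. 450, 109744, 2024.

[9] I. Klich and R. Rajagopal, "An elementary approach to the Szegő theorems," arXiv:2610.12724, 2026.

[10] F. A. Berezin, "Covariant and contravariant symbols of operators," *Math. USSR Izv.*, vol. 6, pp. 1117–1151, 1972.

[11] A. Laptev and Yu. Safarov, "Szegö type limit theorems," *J. Funct. Anal.*, vol. 138, pp. 544–559, 1996.

[12] J. Fan and A. Laptev, "Szegö limit theorem and Heisenberg Laplacian," arXiv:2607.22431, 2026.

[13] P. Whittle, "On stationary processes in the plane," *Biometrika*, vol. 41, pp. 434–449, 1954.

[14] X. Guyon, "Parameter estimation for a stationary process on a $d$-dimensional lattice," *Biometrika*, vol. 69, pp. 95–105, 1982.

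[15] H. Rue and L. Held, *Gaussian Markov Random Fields: Theory and Applications*, Chapman & Hall/CRC, 2005.

[16] J. Besag, "On a system of two-dimensional recurrence equations," *J. Roy. Statist. Soc. B*, vol. 43, pp. 302–309, 1981.

[17] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed., Cambridge University Press, 2004.
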